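# Battery Market Power Through Price Spreads: A Short Proof of the Price of Anarchy Bounds under Linear Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anunrojwong, Balseiro, Besbes, and Xu study lossless batteries of unlimited capacity in a two-settlement electricity market with linear inverse supply and random demand of finite variance. Whenever storage has value, they show that the Price of Anarchy of one profit-maximizing battery lies between $9/8$ and $4/3$, that both bounds are tight, and that the ratio is nonincreasing in the share of fast generators. They also bound it for $n$ batteries competing in quantities. We give one short, self-contained proof of all these statements.

Each market price splits into a martingale, which batteries cannot move, and a *spread*, which is itself a feasible battery trade. Excess generation cost is a weighted sum of the squared norms of the two spreads. The planner sets the spreads to zero, equilibrium determines them through two linear equations, and one identity compares the costs. The proof needs no dynamic program, no separate symmetry argument, and no differentiation of the cost ratio.

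*Key words:* battery storage; Cournot competition; price of anarchy; martingales

## 1. Introduction

A battery earns money from price differences over the day, and it lowers generation cost by removing those differences. A large private battery therefore stops short of what a system operator would ask of it. Anunrojwong, Balseiro, Besbes, and Xu (2024), henceforth ABBX, measure this shortfall in a market that clears once a day ahead and again in real time. Their measure, the Price of Anarchy (PoA), divides the cost savings under central control by the savings under private control.

For linear inverse supply and $n$ lossless batteries without capacity limits, they prove that whenever the centralized savings are positive,

$$
1+\frac{1}{n(n+1)(n^2+n+2)}\;\le\;\mathrm{PoA}\;\le\;1+\frac{1}{n(n+2)} .
$$

The case $n=1$ gives their main bounds, $9/8\le\mathrm{PoA}\le4/3$. Their proof solves for the quantities traded in each regime and substitutes them into the cost function, so the constants appear only at the end of a calculation. This paper asks:

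> *Can the bounds be read off from what batteries do to prices?*

They can. Competition shrinks the price spreads, measured in a suitable norm, by a factor between $n+1$ and $n^2+n+1$. A single battery shrinks them by a factor between $2$ and $3$. Since cost is quadratic, it forgoes between $1/9$ and $1/4$ of the possible savings.

### 1.1. Summary of Main Contributions

The theorems are due to ABBX. Our contribution is a shorter proof in their baseline model, which Section 2 restates.

**Reduction to Price Spreads.** Lemma 1 writes cost and profit in terms of two spreads. It uses only the fact that a martingale is orthogonal to every feasible trade. The centralized solution is then immediate.

**Equilibrium and Tight Bounds.** Theorem 1 finds the unique equilibrium for every $n$. Theorem 2 gives the cost ranking, both bounds, their tightness, and monotonicity. Together they contain Theorems 4 and 5 of ABBX in full, and they use no result from that paper. The table shows which steps are replaced.

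| Step | ABBX | This paper |
|---|---|---|
| Centralized policy | Backward induction on a quadratic value function | Set both spreads to zero |
| Equilibrium | Three blocks of first-order conditions, compared across batteries | Each trade is one fixed function of the common spreads |
| Equilibrium cost | Substitute the policies and cancel cross terms | Take the norms of the spreads |
| Bounds and monotonicity | Differentiate a ratio of quadratics | One product of nonnegative monotone factors |

**One Battery Without Solving for Its Policy.** Section 4.1 derives $9/8\le\mathrm{PoA}\le4/3$ a second way, by testing one optimality condition in two directions. The main proof does not depend on it.

### 1.2. Related Work

**Two-Settlement Storage.** ABBX give the only earlier proof of the full statement that we know. Our theorem numbers for their paper refer to its $T$-period version. We keep their two summary quantities, $A$ and $S$, and their extremal examples. They also observe that the centralized real-time policy is an orthogonal projection, which they compute by dynamic programming. The polynomial factorization in our equation (11) occurs in their proofs of Theorems 6 and F.2, on regulation and round-trip losses. Here it also yields the lower bound and monotonicity.

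**Storage Competition at a Single Price.** Cruise, Flatley, and Zachary (2016) study Cournot competition among stores with deterministic price functions. For unconstrained stores and linear prices, they find that individual trades scale as $1/(n+1)$. Jiang, Nie, and Skoulakis (2026) give short variational proofs of the upper bounds $4/3$ and $(n+1)^2/(n(n+2))$ for linear prices, stochastic demand, and identical batteries with convex operating constraints. Their market has one settlement, so it has no counterpart of the lower bound or of the fast-generator share. Their potential function does not carry over either: day-ahead trades move the real-time price, but real-time trades do not move the day-ahead price.

**Martingale Smoothing and Variational Arguments.** The martingale in Section 3.1 is the finite-horizon smoothing rule from consumption and tax theory (Hall 1978, Barro 1979). Bank, Soner, and Voß (2017) use a related martingale optimality condition for trading with a terminal constraint. Our equilibrium conditions are a two-market form of the textbook rule that a Cournot firm's quantity is proportional to its margin. The upper bound in Section 4.1 uses the inequality $a(b-a)\le b^2/4$ in the way Correa, Schulz, and Stier-Moses (2008) use it for congestion games.

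## 2. Model

**Demand Process.** Net demand over the day is a random vector $D=(D_1,\dots,D_T)$ with finite second moments and arbitrary dependence. Write $\mu=\mathbb E D$, $\bar\mu=T^{-1}\sum_t\mu_t$, and $\epsilon=D-\mu$. Let $\mathbb E_t$ denote expectation given $D_1,\dots,D_t$, with $\mathbb E_0=\mathbb E$. A process $h$ is *adapted* if each $h_t$ is a function of $D_1,\dots,D_t$. We identify scalars with constant processes and write

$$
\langle g,h\rangle=\sum_{t=1}^T\mathbb E[g_th_t],\qquad \|h\|^2=\langle h,h\rangle .
$$

**Battery Participation.** Let $\mathcal B$ be the vector space of adapted, square-integrable processes that are *balanced*, meaning $\sum_t h_t=0$. If $h\in\mathcal B$, then $\mathbb Eh\in\mathcal B$. Each of $n\ge1$ batteries chooses a policy $(x_b,u_b)$. It consists of a deterministic day-ahead (DA) discharge $x_b\in\mathcal B$ and an additional real-time (RT) discharge $u_b\in\mathcal B$. The totals are $X=\sum_bx_b$ and $U=\sum_bu_b$.

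**Price Formation.** Inverse supply is $d\mapsto\alpha+\beta d$ with $\beta>0$. A share $k\in(0,1]$ of generators is fast enough to adjust in real time. The prices are

$$
\lambda^{DA}=\alpha+\beta(\mu-X),\qquad
\lambda^{RT}=\alpha+\beta\Big(\mu-X+\frac{\epsilon-U}{k}\Big). \tag{1}
$$

Battery $b$ earns $\Pi_b=\langle\lambda^{DA},x_b\rangle+\langle\lambda^{RT},u_b\rangle$.

**Generation Cost.** With $c(d)=\alpha d+\beta d^2/2$, expected generation cost is

$$
\mathrm{Cost}=\sum_{t=1}^T\Big[(1-k)\,c(\mu_t-X_t)+k\,\mathbb E\,c\Big(\mu_t-X_t+\frac{\epsilon_t-U_t}{k}\Big)\Big]. \tag{2}
$$

**Operating Regimes.** The no-battery cost $\mathrm{Cost(NB)}$ is the value of (2) at $X=U=0$. The centralized cost $\mathrm{Cost(CN)}$ is its minimum over all policies. The decentralized cost $\mathrm{Cost(DCN)}$ is its value at a Nash equilibrium, where each battery maximizes $\Pi_b$ given the other batteries' policies. When $\mathrm{Cost(NB)}>\mathrm{Cost(CN)}$, define

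$$
\mathrm{PoA}=\frac{\mathrm{Cost(NB)}-\mathrm{Cost(CN)}}{\mathrm{Cost(NB)}-\mathrm{Cost(DCN)}} .
$$

### 2.1. Discussion of Model Assumptions

ABBX write $k_f$, $z_b^{DA}$, and $z_b^{RT}$ for our $k$, $x_b$, and $u_b$. We identify policies that agree almost surely. Requiring balance almost surely or on every demand path is then equivalent, because the last trade can be reset on a null set.

Taking $\beta>0$ loses nothing. If $\beta=0$, every profile costs $\alpha\sum_t\mu_t$, so the three costs coincide and PoA is undefined.

## 3. Battery Operations in Terms of Price Spreads

### 3.1. Centralized Operations and the No-Battery Baseline

Let $Y_t=\mathbb E_t\sum_{s=1}^T\epsilon_s$ be the running forecast of the day's total demand shock. Divide each revision of this forecast evenly among the remaining periods, and define

$$
\xi_t=\sum_{s=1}^{t}\frac{Y_s-Y_{s-1}}{T-s+1},\qquad w=\epsilon-\xi,\qquad \Delta=\mu-\bar\mu . \tag{3}
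$$

The process $\xi$ is a square-integrable martingale with mean zero. The $s$th summand appears in $T-s+1$ of the $\xi_t$, so $\sum_t\xi_t=Y_T-Y_0=\sum_t\epsilon_t$. Hence $w\in\mathcal B$ and $\mathbb Ew=0$. Also $\Delta\in\mathcal B$.

For any policy profile, define the DA and RT *spreads*

$$
p=\Delta-X,\qquad q=p+\frac{w-U}{k}. \tag{4}
$$

Both lie in $\mathcal B$, and $p$ is deterministic.

**Lemma 1 (Price Spreads).** *The totals $(X,U)=(\Delta,w)$ minimize generation cost. For every policy profile,*

$$
\mathrm{Cost}-\mathrm{Cost(CN)}=\frac\beta2\Big[(1-k)\|p\|^2+k\|q\|^2\Big],
\qquad
\Pi_b=\beta\big[\langle p,x_b\rangle+\langle q,u_b\rangle\big]. \tag{5}
$$

*Proof.* Every square-integrable martingale $M$ is orthogonal to every $h\in\mathcal B$, because

$$
\langle M,h\rangle=\sum_t\mathbb E\big[(\mathbb E_tM_T)\,h_t\big]=\mathbb E\Big[M_T\sum_th_t\Big]=0 .
$$

By (1) and (4),

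$$
\lambda^{DA}=(\alpha+\beta\bar\mu)+\beta p,\qquad
\lambda^{RT}=(\alpha+\beta\bar\mu+\beta\xi/k)+\beta q .
$$

The terms in parentheses are martingales that do not depend on the policies. Orthogonality gives the formula for $\Pi_b$.

Since $c(d)=\big((\alpha+\beta d)^2-\alpha^2\big)/(2\beta)$, equation (2) and Pythagoras' theorem give

$$
\mathrm{Cost}=\frac{(1-k)\|\lambda^{DA}\|^2+k\|\lambda^{RT}\|^2-T\alpha^2}{2\beta}
=C_0+\frac\beta2\Big[(1-k)\|p\|^2+k\|q\|^2\Big],
$$

where $C_0$ does not depend on the policies. The bracket is nonnegative and vanishes at $(X,U)=(\Delta,w)$. Thus $C_0=\mathrm{Cost(CN)}$. ∎

Put $A=\|\Delta\|^2$ and $S=\|w\|^2$. Both depend only on the demand distribution. Without batteries, the spreads are $p=\Delta$ and $q=\Delta+w/k$. Since $w$ has mean zero, it is orthogonal to deterministic processes. So (5) gives the normalized *value of storage*

$$
V:=\frac2\beta\big[\mathrm{Cost(NB)}-\mathrm{Cost(CN)}\big]=A+\frac Sk . \tag{6}
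$$

### 3.2. Decentralized Operations

Write $N=n+1$ and $m=\Delta/(N^2-nk)$. The denominator is positive because $k\le1$.

**Theorem 1 (Equilibrium).** *In the model of Section 2, there is exactly one Nash equilibrium. Its policies and spreads are*

$$
x_b=(N-k)m,\qquad u_b=km+\frac wN,\qquad p=Nm,\qquad q=m+\frac{w}{kN}. \tag{7}
$$

*Proof.* Suppose battery $b$ adds $(g,h)$ to its policy, where $g,h\in\mathcal B$ and $g$ is deterministic. The spreads become $p-g$ and $q-g-h/k$. By (5), $\Pi_b/\beta$ changes by

$$
\langle p-x_b-\mathbb Eu_b,\;g\rangle+\langle q-u_b/k,\;h\rangle-\Big(\|g\|^2+\langle g,h\rangle+\|h\|^2/k\Big).
$$

The term in parentheses is at least $\|g+h/2\|^2\ge0$. So if the pair $(p-x_b-\mathbb Eu_b,\;q-u_b/k)$ is zero, no deviation is profitable. If the pair is nonzero, a small positive multiple of it is a feasible and profitable deviation. A profile is therefore an equilibrium exactly when

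$$
u_b=kq,\qquad x_b=p-k\,\mathbb Eq\qquad\text{for every } b. \tag{8}
$$

Substitute (8) into (4). Equilibria then correspond one-to-one to solutions $p,q\in\mathcal B$, with $p$ deterministic, of

$$
Np=\Delta+nk\,\mathbb Eq,\qquad Nq=p+\frac wk . \tag{9}
$$

Taking expectations in the second equation gives $p=N\,\mathbb Eq$, and the first then gives $\mathbb Eq=m$. This forces $p=Nm$ and $q=m+w/(kN)$, which do solve (9). The policies follow from (8). ∎

Appendix A checks that (7) agrees with the formulas as ABBX write them.

## 4. Comparing Generation Costs

**Theorem 2 (Cost Comparisons).** *In the model of Section 2, for every $n\ge1$,*

$$
\mathrm{Cost(NB)}\ge\mathrm{Cost(DCN)}\ge\mathrm{Cost(CN)}.
$$

*If $\mathrm{Cost(NB)}>\mathrm{Cost(CN)}$, the first inequality is strict and*

$$
1+\frac{1}{n(n+1)(n^2+n+2)}\;\le\;\mathrm{PoA}\;\le\;1+\frac{1}{n(n+2)} .
$$

*For one battery, these bounds are $9/8$ and $4/3$. For a fixed demand distribution, $\mathrm{PoA}$ is nonincreasing in $k$. For every $T\ge2$, some demand distribution attains the upper bound at all $k$. Another attains the lower bound at $k=1$ and approaches it as $k\uparrow1$.*

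*Proof.* By (5) and (7), the normalized *loss* from decentralization is

$$
L:=\frac2\beta\big[\mathrm{Cost(DCN)}-\mathrm{Cost(CN)}\big]
=\frac{(1-k)N^2+k}{(N^2-nk)^2}\,A+\frac{S}{kN^2}. \tag{10}
$$

In $V-N^2L$, the terms in $S$ cancel. For the terms in $A$, note that

$$
(N^2-nk)^2-N^2\big((1-k)N^2+k\big)=kN^2(N^2-2n-1)+n^2k^2=n^2k(N^2+k).
$$

Therefore

$$
V-N^2L=\varphi(k)\,A,\qquad\text{where}\quad \varphi(k)=\frac{n^2k(N^2+k)}{(N^2-nk)^2}. \tag{11}
$$

In particular, $0\le L\le V/N^2$. This proves the cost ranking, with the first inequality strict when $V>0$.

Now suppose $V>0$. Dividing (11) by $N^2V$ gives

$$
1-\frac1{\mathrm{PoA}}=\frac LV=\frac1{N^2}\left(1-\varphi(k)\cdot\frac{A}{A+S/k}\right). \tag{12}
$$

The function $\varphi$ is positive and increasing on $(0,1]$, since its numerator rises and its denominator falls. The factor $A/(A+S/k)$ lies in $[0,1]$ and is nondecreasing in $k$. So $L/V$, and with it PoA, is nonincreasing in $k$.

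For the same reasons, the right side of (12) is largest when $A=0$ and smallest when $S=0$ and $k=1$. Reading these two values from (6) and (10), and using $N^2-n=n^2+n+1$, we get

$$
\frac1{(n^2+n+1)^2}\;\le\;\frac LV\;\le\;\frac1{(n+1)^2}. \tag{13}
$$

If $L/V=1/r^2$, then $\mathrm{PoA}=1+1/\big((r-1)(r+1)\big)$. Taking $r=n^2+n+1$ and $r=n+1$ gives the stated bounds.

Both extreme cases occur when $T\ge2$. If all means are equal and only $D_1$ has positive variance, then $A=0$ and $w_1=(1-1/T)\epsilon_1\ne0$, so $S>0$. If demand is deterministic and not constant over the day, then $S=0<A$. The limit as $k\uparrow1$ follows from the continuity of (12). ∎

The two constants are visible in the RT spread. Without batteries it is $\Delta+w/k$, and in equilibrium it is

$$
q=\frac{\Delta}{N^2-nk}+\frac{w/k}{N}.
$$

Batteries can trade against the shock $w$ only in real time, so it shrinks by the usual Cournot factor $n+1$. They can trade against the predictable profile $\Delta$ in both settlements, so it shrinks by more. At $k=1$, only the RT spread carries cost, and this larger factor is $n^2+n+1$.

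### 4.1. The Single-Battery Bounds Without the Equilibrium Formulas

For $n=1$, the two bounds also follow directly from Lemma 1. For a policy $z=(x,u)$, define the nonnegative quadratic forms

$$
Q(z)=(1-k)\|x\|^2+k\|x+u/k\|^2,\qquad R(z)=\|x\|^2+\|u\|^2/k .
$$

Write $Q(\cdot,\cdot)$ and $R(\cdot,\cdot)$ for the associated symmetric bilinear forms. Since $Q(z)=R(z)+2\langle x,u\rangle$ and $k\le1$, we have $Q\le2R$. The centralized policy $z^*=(\Delta,w)$ satisfies $Q(z^*)=R(z^*)=V$.

By (5), the excess cost of $z$ is $\frac\beta2Q(z^*-z)$. Using $\langle w,x\rangle=0$, its profit is given by

$$
\begin{aligned}
\Pi/\beta&=\langle\Delta,x+u\rangle+\langle w,u\rangle/k-\big(\|x\|^2+\langle x,u\rangle+\|u\|^2/k\big)\\
&=Q(z^*,z)-\tfrac12Q(z)-\tfrac12R(z).
\end{aligned}
$$

Let $z$ maximize profit and put $e=z^*-z$, so that $L=Q(e)$. The first-order condition is $Q(e,y)=R(z,y)$ for every policy $y$. Taking $y=e$ gives

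$$
L=R(z,z^*-z)=\tfrac14R(z^*)-R\big(z-\tfrac12z^*\big)\le V/4 .
$$

Taking $y=z$ and applying the Cauchy–Schwarz inequality gives

$$
Q(z)\le2R(z)=2Q(e,z)\le2\sqrt{L\,Q(z)} .
$$

Thus $\sqrt{Q(z)}\le2\sqrt L$, and the triangle inequality yields $\sqrt V\le\sqrt{Q(z)}+\sqrt L\le3\sqrt L$. Hence $V/9\le L\le V/4$. When $V>0$, this says $9/8\le\mathrm{PoA}\le4/3$.

## 5. Conclusion

In the baseline model of ABBX, two price spreads determine both the excess generation cost and every battery's equilibrium trade. Working with them reduces the cost comparison to the linear system (9) and the identity (11), for any number of batteries and any demand distribution with finite variance.

The proof relies on linear inverse supply and on the feasible policies forming a vector space. It does not address their results on capacity constraints, their other extensions, or market power mitigation.

## Appendix A. Agreement with the Formulas of ABBX

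Nothing above depends on this appendix. ABBX describe the centralized RT policy $z^{RT,CN}$ by a recursion, and we check that $w$ satisfies it.

Apply $\mathbb E_t$ to $\sum_sw_s=0$. Since $\mathbb E_t\xi_s=\xi_t$ for $s\ge t$,

$$
\sum_{s<t}w_s+\epsilon_t+\sum_{s>t}\mathbb E_t\epsilon_s=(T-t+1)\,\xi_t .
$$

Substituting $\xi_t=\epsilon_t-w_t$ gives

$$
w_t=\frac{1}{T-t+1}\Big[(T-t)\epsilon_t-\sum_{s>t}\mathbb E_t\epsilon_s-\sum_{s<t}w_s\Big],\qquad t=1,\dots,T.
$$

This is the recursion in their Theorem 2, including its terminal condition, so $w=z^{RT,CN}$. The policies in (7) therefore read

$$
x_{b,t}=\frac{n+1-k}{(n+1)^2-nk}\,(\mu_t-\bar\mu),\qquad
u_{b,t}=\frac{k}{(n+1)^2-nk}\,(\mu_t-\bar\mu)+\frac{z_t^{RT,CN}}{n+1}.
$$

These are the formulas of their Theorem 5 and, for $n=1$, of their Theorem 3.
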